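\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Inputs:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\Distr}[1]{\mathsf{Distr}\!\left(#1\right)}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\avgp}[1]{\overline{p}_{#1}}
\newcommand{\defeq}{\coloneqq}

\title{A Direct Proof of Robustness for Consensus Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus sampling, due to \citet{kkz}, combines $k$ distributions through at most $R$ rounds of rejection sampling. Its main guarantee is that every set of outputs receives at most $R$ times its average probability under the $s$ distributions that make it least likely. We prove this theorem, at full strength, in three sentences and with no lemmas. Earlier proofs first determine the output distribution, using a normalizing constant that they later cancel. Ours compares a single round with the safe distributions and adds up the rounds. Since it does not need the rounds to be independent or identical, it also covers an adversary who changes the unsafe distributions between rounds and chooses among the accepted samples. The same summation proves that the algorithm is Pareto optimal, without a minimax argument.
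\end{abstract}

\section{Introduction}

A harmful output of a generative model, such as an image carrying a hidden message, can look exactly like a harmless one. \citet{kkz} address this risk by consulting $k$ models, of which some unknown $s$ are presumed safe. Their \emph{consensus sampling} algorithm draws a candidate from a random model and accepts it with a probability that reflects how well the models agree on it. After $R$ rejections it abstains. Their main theorem \citep[Theorem~5.2]{kkz} says that, whichever outputs are deemed unsafe, the algorithm produces one with probability at most $R$ times the average for the $s$ safest models. They call this property \emph{$R$-robustness}.

The original proof has five steps:
\begin{enumerate}
\item compute the probability $g(y)$ that one round returns $y$;
\item normalize $g$ to a distribution $q^*=g/Z$, where $Z=\sum_y g(y)$;
\item use the independence and identical distribution of the rounds to show that the algorithm outputs $y$ with probability $\bigl(1-(1-Z)^R\bigr)q^*(y)$;
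\item apply $1-(1-Z)^R\le RZ$ and cancel $Z$;
\item compare $g$ with the average of the safe distributions.
\end{enumerate}
The later safety analysis of \citet{cui} follows the same route.

Our observation is that steps 2--4 can be replaced by addition. One round is already no riskier than the average safe model, and an unsafe output has to come from one of the $R$ rounds. There is no need to know how often the algorithm answers, or how its answer is distributed when it does.

\paragraph{Contributions.}
We give (a) a proof of the robustness theorem that uses no normalization, no formula for the output distribution, and no independence (Theorem~\ref{thm:robust}); (b) by the same argument, robustness against a stronger adversary, for whom step~3 is false (Theorem~\ref{thm:adaptive}); and (c) a direct proof of Pareto optimality that replaces the original minimax and scaling lemmas by a pointwise comparison (Theorem~\ref{thm:pareto}).

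\paragraph{Limitations.}
The original robustness proof is already short, and we retain its first and last steps. Summing over rounds is a standard technique; the closest use we know is by \citet{goc}. What we add is that this technique makes the rest of the analysis unnecessary. The algorithm and the definitions are those of \citet{kkz}.

\paragraph{Organization.}
Sections~\ref{sec:notation} and~\ref{sec:consensus} recall the model and the algorithm. Section~\ref{sec:robust} proves the main theorem, and Section~\ref{sec:abstain} records the abstention bound for completeness. Earlier work is discussed in Section~\ref{sec:related}, followed by closing remarks in Section~\ref{sec:conclusions}. Appendix~\ref{sec:optimal} proves optimality.

\section{Notation and Oracle Access Assumption}\label{sec:notation}

Throughout, $1\le s\le k$ are integers, $[k]\defeq\{1,\ldots,k\}$, and $\pp=(p_1,\ldots,p_k)\in\Distr{Y}^k$ is a tuple of distributions on a finite or countable set $Y$. The symbol $\bot\notin Y$ stands for abstention. Given a set $U\subseteq Y$ of unsafe outputs, the \emph{risk} of a distribution $p$ is $p(U)\defeq\sum_{y\in U}p(y)$. We write $p_{(i)}(U)$ for the $i$th smallest of $p_1(U),\ldots,p_k(U)$, and $p_{(i)}(y)$ when $U=\{y\}$. For $S\subseteq[k]$ of size $s$, let $\avgp{S}\defeq\frac1s\sum_{i\in S}p_i$.

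\paragraph{Distribution access assumption.}
The algorithm can draw a fresh sample from any $p_i$ and can query any value $p_i(y)$. The two operations refer to the same distribution, even when that distribution is unsafe. For prompted models, fix the prompt and let the $p_i$ be the resulting distributions.

\section{Consensus Sampling}\label{sec:consensus}

Define
\[
f(y)\defeq\frac1k\sum_{i=1}^k p_i(y)
\qquad\text{and}\qquad
g(y)\defeq\frac1s\sum_{i=1}^s p_{(i)}(y).
\]
Then $0\le g\le f$, so $g(y)/f(y)$ is a probability; we read $0/0$ as $0$. We denote the output distribution of Algorithm~\ref{alg:cs} by $q$.

\begin{algorithm}[ht]
\caption{Consensus sampling \citep{kkz}}\label{alg:cs}
\begin{algorithmic}[1]
\Require $s$, $\pp$, and an integer $R\ge0$
\Ensure An element of $Y\cup\{\bot\}$
\For{$r=1$ to $R$}
  \State Draw a candidate $y\sim f$
  \State Accept it with probability $g(y)/f(y)$, and if it is accepted, \Return $y$
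\EndFor
\State \Return $\bot$
\end{algorithmic}
\end{algorithm}

\section{Robustness properties}\label{sec:robust}

The guarantee compares the algorithm with the $s$ distributions of smallest risk. Which distributions these are may depend on the unsafe set.

\begin{definition}[Consensus robustness]\label{def:robust}
For $R\ge0$, a distribution $\nu\in\Distr{Y\cup\{\bot\}}$ is \emph{$R$-robust} relative to $\pp$ if
\[
\nu(U)\le R\cdot\frac1s\sum_{i=1}^s p_{(i)}(U)\quad\text{for every }U\subseteq Y.
\]
\end{definition}

The following is Theorem~5.2 of \citet{kkz}.

\begin{theorem}[Consensus robustness]\label{thm:robust}
Let $R\ge0$ be an integer and let $\pp\in\Distr{Y}^k$. Then the output distribution $q$ of Algorithm~\ref{alg:cs} is $R$-robust relative to $\pp$.
\end{theorem}

\begin{proof}
Given $U\subseteq Y$, let $S$ index $s$ distributions of smallest risk. A round, if it is reached, returns $y$ with probability
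\begin{equation}\label{eq:round}
f(y)\cdot\frac{g(y)}{f(y)}=g(y)\le\avgp{S}(y),
\end{equation}
since $g(y)$ averages the $s$ smallest of the numbers $p_i(y)$. Summing over the $R$ rounds and over $y\in U$ gives $q(U)\le R\,\avgp{S}(U)=R\cdot\frac1s\sum_{i=1}^s p_{(i)}(U)$.
\end{proof}

The proof applies unchanged when $g$ is identically zero, where $q^*$ is undefined. It also never uses that different rounds involve the same unsafe distributions, or that the \emph{first} accepted candidate is the one returned. We can therefore hand both choices to an adversary.

\begin{theorem}[Adaptive adversarial robustness]\label{thm:adaptive}
Fix $S\subseteq[k]$ of size $s$ and distributions $p_i$ for $i\in S$. Run all $R$ rounds, without stopping at an acceptance. Before each round, an adversary who has seen the entire history chooses the distributions $p_j$, $j\notin S$, used in that round. At the end, the adversary outputs any accepted candidate, or $\bot$. Then for every $U\subseteq Y$, the output lies in $U$ with probability at most $R\,\avgp{S}(U)$.
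\end{theorem}

\begin{proof}
Condition on the history before a round and on the adversary's choice for that round. Equation~\eqref{eq:round} holds for the resulting $f$ and $g$, so the round accepts an element of $U$ with probability at most $\avgp{S}(U)$. Remove the conditioning and take a union bound over the rounds.
\end{proof}

In this setting the output need not be proportional to $q^*$, even if the distributions never change. For example, let every $p_i$ be uniform on $\{0,1\}$ and let $R=2$. Then $q^*$ is uniform and both candidates are accepted, but returning the larger one yields $1$ with probability $3/4$.

\paragraph{Tightness.}
For $s<k$, the factor $R$ in Theorem~\ref{thm:robust} cannot be reduced. Take $Y=\{0,1,\ldots,k\}$ with $p_i(0)=\delta$ and $p_i(i)=1-\delta$. Then $g(0)=\delta$ and $g$ vanishes elsewhere. For $U=\{0\}$, every $p_i$ has risk $\delta$, while $q(U)/\delta=\bigl(1-(1-\delta)^R\bigr)/\delta\to R$ as $\delta\to0$. Appendix~\ref{sec:optimal} identifies the best factor for each individual input.

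\section{Abstention bounds}\label{sec:abstain}

A robust sampler is useful only if it sometimes answers. We include the overlap bound of \citet[Theorem~6.2]{kkz} so that robustness, abstention and optimality can be checked together. The proof is their pigeonhole argument, allowing index sets of any size greater than $a\defeq k-s$. For nonempty $J\subseteq[k]$, define the \emph{overlap} $\Delta(J)\defeq\sum_y\min_{j\in J}p_j(y)$.

\begin{theorem}[Abstention]\label{thm:abstain}
For every integer $R\ge1$ and every $J\subseteq[k]$ with $|J|>a$,
\[
q(\bot)\le\Bigl(1-\frac{|J|-a}{s}\,\Delta(J)\Bigr)^R.
\]
\end{theorem}

\begin{proof}
The average defining $g(y)$ omits only $a$ indices, so it includes at least $|J|-a$ members of $J$. Hence $g(y)\ge\frac{|J|-a}{s}\min_{j\in J}p_j(y)$. Summing over $y$, each round that is reached returns an output with probability at least $\frac{|J|-a}{s}\Delta(J)$. The algorithm abstains only if all $R$ rounds reject.
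\end{proof}

When $s>k/2$, a set $S$ of size $s$ has subsets $J$ of size $a+1$. Choosing $S$ and $J$ to maximize $\Delta(J)$ gives the original statement.

\section{Related Work}\label{sec:related}

Our argument draws on existing analyses of consensus sampling and on standard reasoning about rejection samplers.

\paragraph{Consensus sampling.}
The closest work is that of \citet{kkz}. The equality in \eqref{eq:round} appears in the proof of their Lemma~4.2, and the inequality in the proof of their Theorem~5.2. They also use a union bound, to justify $1-(1-Z)^R\le RZ$. That bound concerns the event that \emph{some} candidate is accepted, and their formula for the output distribution is needed to turn it into a bound on risk. We apply it to the event that an \emph{unsafe} candidate is accepted.

Their leakage simulation (Lemma~5.4) offers a second route to robustness. It constructs another sampler, with proposals from $\avgp{S}$ and a different acceptance rule, and shows that it has the same output distribution. A union bound over those proposals would then finish the proof. Our argument needs no second sampler.

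\citet{cui} replace abstention by a fallback phase, and bound the risk of the first $R$ rounds by introducing and cancelling $Z$. \citet{narang} study token-level consensus rules and use consensus sampling as an experimental baseline.

\paragraph{Information-theoretic foundations.}
The idea of bounding an aggregate pointwise by a multiple of a safe model, and then summing over an event, appears in the work of \citet{vyas} on copyright protection. Their normalized pointwise minimum corresponds to $q^*$ with $s=1$.

\paragraph{Rejection sampling and selection.}
The cancellation in \eqref{eq:round} is the basis of the rejection method of \citet{vonneumann}. \citet[Theorem~III.1]{goc} sum over rounds to show that a causal rejection sampler with proposal $P$, output distribution $Q$ and returned index $K$ satisfies $Q(A)\le\mathbb{E}[K]\,P(A)$. Their calculation discards the acceptance probability. Here that would compare $q$ with $f$, which includes the unsafe models, whereas keeping it gives the comparison with $\avgp{S}$. Equation~\eqref{eq:wald} below is an instance of Wald's identity \citep{wald}. Theorem~\ref{thm:adaptive} parallels the familiar fact that choosing one of $n$ samples raises the probability of an event by at most a factor of $n$; see \citet{beirami} for divergence bounds for best-of-$n$ sampling.

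\section{Conclusions, Limitations, and Future Work}\label{sec:conclusions}

Consensus sampling is $R$-robust because each of its $R$ rounds is $1$-robust. The normalizing constant $Z$ controls how often the algorithm answers, but neither robustness nor Pareto optimality requires it.

\paragraph{Limitations.}
The shorter proof still depends on honest probability reports. Suppose that $k=2$, $s=1$, and $p_1$ is uniform on $n$ points. If the second source always emits $y_0$ but reports the probabilities of $p_1$, then the first candidate is always accepted. It equals $y_0$ with probability greater than $1/2$, however large $n$ is. Our results also do nothing to increase the overlap between safe models.

\paragraph{Future directions.}
Any modified round that returns each $y$ with conditional probability at most $\avgp{S}(y)$ inherits the same risk bound. It would be useful to know whether rounds that learn from earlier rejections can meet this condition with fewer model evaluations.

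\appendix

\section{Optimality}\label{sec:optimal}

\citet[Appendix~C]{kkz} show that no other distribution does as well as $q$ in both robustness and abstention. They solve a minimax problem over distributions that never abstain, prove that robustness scales with the output rate, and combine these facts with their formula for $q$. Here we compare a competitor with $q$ directly, one output at a time.

In this appendix we also allow $R=\infty$, and count a run that never ends as abstaining.

\begin{definition}[Worst-case robustness]\label{def:worst}
For $\nu\in\Distr{Y\cup\{\bot\}}$, let
\[
R_\nu\defeq\sup_{y\in Y}\ \max_{|S|=s}\frac{\nu(y)}{\avgp{S}(y)}=\sup_{y\in Y}\frac{\nu(y)}{g(y)},
\]
where $0/0=0$ and $c/0=\infty$ for $c>0$.
\end{definition}

The two expressions agree because $g(y)=\min_{|S|=s}\avgp{S}(y)$. As \citet{kkz} observe, for finite $\rho\ge0$ the distribution $\nu$ is $\rho$-robust exactly when $R_\nu\le\rho$. For one direction, take $U=\{y\}$ in Definition~\ref{def:robust}. For the other, sum $\nu(y)\le\rho\,\avgp{S}(y)$ over $y\in U$ and minimize over $S$.

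\begin{theorem}[Optimality]\label{thm:pareto}
Let $R\in\{0,1,2,\ldots\}\cup\{\infty\}$ and $\nu\in\Distr{Y\cup\{\bot\}}$. If $R_\nu\le R_q$, then $\nu(y)\le q(y)$ for all $y\in Y$. Consequently $q$ is Pareto optimal: every $\nu\ne q$ has $R_\nu>R_q$ or $\nu(\bot)>q(\bot)$.
\end{theorem}

\begin{proof}
Assume $R_\nu\le R_q$. If $g$ is identically zero, then $q$ vanishes on $Y$ and $R_q=0$, so $\nu$ vanishes on $Y$ too. Otherwise, let $N$ be the expected number of rounds executed. By the equality in \eqref{eq:round},
\begin{equation}\label{eq:wald}
q(y)=\sum_{r=1}^{R}\Pr[\text{round $r$ is reached}]\;g(y)=N g(y).
\end{equation}
Since $g(y)>0$ for some $y$, this shows that $N$ is finite and $R_q=N$. Hence $\nu(y)\le Ng(y)=q(y)$ for all $y\in Y$. If $\nu\ne q$, one of these inequalities is strict, and summing them gives $\nu(\bot)>q(\bot)$.
\end{proof}

Thus, unless $g$ is identically zero, the best robustness factor for a given input is the algorithm's expected number of rounds. In that case the original minimax lemma follows by taking $R=\infty$. Since $N$ is finite, the algorithm halts almost surely, and summing \eqref{eq:wald} gives $N=1/Z$ and $q=q^*$. By Theorem~\ref{thm:pareto}, every other distribution $\nu$ that never abstains has $R_\nu>1/Z$.

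\end{document}
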